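# Instability and Universality of Sequential Coordinate Ascent with Frozen Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For spike-and-slab regression, Pati (2026) compared parallel coordinate ascent variational inference with a sequential scheme that holds the inclusion probabilities fixed during each sweep, and found the latter more stable. We ask whether this ranking can be reversed. With $p$ covariates, a parallel rate below $\{1-o(1)\}\sqrt{\pi/(2\log p)}$ forces local stability of the sequential scheme for every design and signal strength. This threshold is sharp, constant included. Globally, the sequential scheme is universal. On asymptotically orthogonal designs for which the parallel scheme converges from every initial value at an arbitrarily fast rate, two sequential sweeps can approximate any prescribed smooth map. In particular, they can be chaotic on an open set of initial values, with probability tending to one under a correctly specified model.

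**Keywords:** chaos; Gauss–Seidel; Jacobi; spike-and-slab; triangular truncation; variational inference

## 1 Introduction

Coordinate ascent variational inference (CAVI) is the standard way to compute mean-field approximations, and its convergence theory has grown quickly. Guarantees are available under bounds on a generalized correlation (Bhattacharya et al., 2025), under log-concavity (Arnese and Lacker, 2024), and under functional inequalities (Caprio et al., 2026). Where the sequential and parallel versions have been seen to differ, the parallel version is the one that fails. For example, Plummer et al. (2020) found parallel oscillations in a two-node Ising model whose sequential iterates converge.

This article concerns the two schemes that Pati (2026) analyzed for sparse linear regression. The sequential one performs a Gauss–Seidel sweep over the variational means and then refreshes the inclusion probabilities. It differs from the exact coordinate ascent of Carbonetto and Stephens (2012), which refreshes each probability immediately. Pati (2026) gives a sufficient condition for its local stability, aimed at signals that are either small or large, and exhibits Gaussian designs on which the parallel scheme is unstable. We ask the converse question. *If the parallel scheme converges, and converges fast, what can the sequential scheme do?*

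For Gaussian targets the answer is classical: convergence of Jacobi implies convergence of Gauss–Seidel. Beyond that case, criteria covering several schedules typically discard the signs of the interactions. This is true of the criterion of Chazan and Miranker (1969) for linear iterations with delays, and of the common criterion of Caprio et al. (2026) for exact sequential and parallel CAVI. Expressed through the parallel rate alone, the former requires a rate of order $p^{-1/2}$ in the worst case. A direct perturbation bound using triangular truncation, a tool applied to relaxation methods by Oswald (1994), improves this to order $1/\log p$.

We show that the true local threshold is asymptotic to $\sqrt{\pi/(2\log p)}$, and we determine how large the sequential spectral radius can be above it (Theorems 1 and 2). We then show that no dimension-free bound on the parallel rate restricts the global sequential dynamics, which can approximate any smooth map (Theorem 3).

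The construction uses neural networks to approximate dynamics, as in Funahashi and Nakamura (1993). It is also known that block-sequential schedules give symmetric threshold networks complex behavior (Goles et al., 2016). The difficulty here is that the interactions must be weak enough for the parallel scheme to contract strongly.

## 2 Coordinate ascent in spike-and-slab regression

Let $Y\sim N_n(X\beta,I)$ with $\beta\in\mathbb R^p$ and $p\le n$. The coefficients have independent priors $(1-\pi_0)\delta_0+\pi_0N(0,\tau^{-1})$, where $\pi_0\in(0,1)$ and $\tau>0$ are arbitrary and fixed throughout. The mean-field factors are $(1-\alpha_j)\delta_0+\alpha_jN(\mu_j,a_j^{-1})$, with $a_j=\|X_j\|^2+\tau$.

Put $D=\operatorname{diag}(a_j)$, $x=D^{1/2}\mu$ and $f=D^{-1/2}X^TY$. Let $L$ be the strictly lower triangular part of $D^{-1/2}X^TXD^{-1/2}$, and let $A=L+L^T$. Define
$$
\operatorname{logit}\alpha_j(t)=\operatorname{logit}\pi_0+\tfrac12\log(\tau/a_j)+t^2/2,\qquad \eta_j(t)=t\,\alpha_j(t),
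$$
and $D_{\alpha(x)}=\operatorname{diag}\{\alpha_j(x_j)\}$. Scalar functions act on vectors coordinatewise. Matrix norms are operator norms, and $\rho$ denotes the spectral radius.

### 2.1 The sequential scheme

The sequential update of Pati (2026, §2.1) is the map $x^+=S(x)$ defined by
$$
x_j^+=f_j-\sum_{l<j}A_{jl}\,\alpha_l(x_l)\,x_l^+-\sum_{l>j}A_{jl}\,\alpha_l(x_l)\,x_l. \tag{2.1}
$$
The word *sequential* always refers to (2.1) below. Exact coordinate ascent has $\alpha_l(x_l^+)$ in the first sum.

### 2.2 The parallel scheme

The parallel update is $P(x)=f-A\eta(x)$. The two maps are related by
$$
S(x)=P(x)-LD_{\alpha(x)}\{S(x)-x\}. \tag{2.2}
$$
Since $I+LD_{\alpha(x)}$ is unit triangular, both maps are real analytic and they have the same fixed points. The evidence lower bound (ELBO) attains its maximum at a fixed point, so a unique fixed point is the mean-field optimum.

## 3 A running example

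Call a design *standardized* if $\|X_j\|^2=n$ for all $j$. The functions $\alpha_j$ then coincide, and
$$
\operatorname{logit}\alpha(t)=(t^2-R^2)/2,\qquad R^2=\log\{(n+\tau)/\tau\}-2\operatorname{logit}\pi_0\sim\log n .
$$
A *strong* coordinate, with $x_j\gg R$, has $\alpha\approx1$, so later coordinates see its update at once. A *borderline* coordinate, with $x_j\approx R$, acts mainly through changes in its inclusion probability, which are seen only after the sweep. Our examples interleave the two types.

A *template* consists of a matrix $Z\in\mathbb R^{p_0\times p_1}$, a vector $h\in\mathbb R^{p_0}$, and a joint ordering of the rows and columns of $Z$. Rows stand for borderline coordinates and columns for strong ones. Let $Z_<$ keep the entries $Z_{ij}$ for which column $j$ precedes row $i$, and let $Z_>=Z-Z_<$.

Proposition 1 in Appendix D realizes every template with $\|Z\|<1$ by regression problems whose rescaled updates converge, as $n\to\infty$, to
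$$
\begin{aligned}
P_\infty:&\quad u^+=-Z^T\varphi(\xi), &&\xi^+=h-Zu,\\
S_\infty:&\quad u^+=-Z^T\varphi(\xi), &&\xi^+=h-Zu-Z_<(u^+-u).
\end{aligned}\tag{3.1}
$$
Here $\varphi$ is an odd sigmoid with $0<\varphi'\le\varphi'(0)=1$. When $h=0$ the fixed point is the origin, and $\rho\{DP_\infty(0)\}=\|Z\|$. Block elimination gives
$$
\det\{\lambda I-DS_\infty(0)\}=\lambda^{p_0-p_1}\det\{\lambda^2I-(\lambda-1)Z^TZ_<-Z^TZ\}. \tag{3.2}
$$

Take five covariates in the order $\xi_1,u_1,\xi_2,u_2,\xi_3$, with $h=0$, $r=0.98$ and
$$
Z=\frac r3\begin{pmatrix}2&-2\\1&2\\2&1\end{pmatrix},\qquad\text{so that}\qquad Z^TZ=r^2I,\quad Z^TZ_<=\frac{r^2}9\begin{pmatrix}5&2\\4&1\end{pmatrix}.
$$
The nonzero roots of (3.2) solve $\lambda^2-r^2\nu(\lambda-1)-r^2=0$ with $\nu=(3\pm2\sqrt3)/9$. The smaller value of $\nu$ gives the root $-1.030\ldots$. For large $n$, the parallel scheme therefore converges from every initial value to the mean-field optimum, while that optimum is unstable for the sequential scheme.

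## 4 Local stability analysis

At a fixed point $x^*$, with inclusion probabilities $\alpha^*$, put
$$
B=\operatorname{diag}\{(x_j^*)^2(1-\alpha_j^*)\},\qquad W=\operatorname{diag}\{\eta_j'(x_j^*)\}=D_{\alpha^*}(I+B).
$$
Differentiating (2.2) gives the Jacobians
$$
J_{\rm par}=-AW,\qquad J_{\rm seq}=I-(I+LD_{\alpha^*})^{-1}(I+AW).
$$
Let $\tilde L=W^{1/2}LW^{1/2}$, $\tilde A=\tilde L+\tilde L^T$ and $\Theta=(I+B)^{-1}$. Conjugation by $W^{1/2}$ turns the Jacobians into
$$
-\tilde A\qquad\text{and}\qquad I-(I+\tilde L\Theta)^{-1}(I+\tilde A). \tag{4.1}
$$
In particular, $\rho(J_{\rm par})=\|\tilde A\|$.

Let $K_p$ be the norm of the map that sends a $p\times p$ matrix to its strictly lower triangular part. It is known (Angelos et al., 1992; Mathias, 1993) that
$$
K_p=\pi^{-1}\log p+O(1). \tag{4.2}
$$

**Theorem 1.** *Consider any data set and any fixed point with $r=\rho(J_{\rm par})<1$. If $\Lambda=\rho(J_{\rm seq})\ge1$, then*
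$$
(1-r)^2\,\frac{\Lambda^2}{\Lambda+1}\le r\|\tilde L\|\le K_p\,r^2 .
$$
*In particular, $\rho(J_{\rm par})<1/(1+\sqrt{2K_p})$ implies $\rho(J_{\rm seq})<1$.*

There is no separate condition on $B$, so the theorem applies to the intermediate signals left aside in Remark 1 of Pati (2026). The next result shows that the bound is asymptotically exact for every $\Lambda$.

**Theorem 2.** *Fix $\Lambda\ge1$. Let $r_p(\Lambda)$ be the infimum of $\rho(J_{\rm par})$ over all data sets with $p$ covariates and all fixed points at which $\rho(J_{\rm seq})\ge\Lambda$. As $p\to\infty$,*
$$
r_p(\Lambda)=\left\{\frac{\pi\Lambda^2}{(\Lambda+1)\log p}\right\}^{1/2}+O\!\left(\frac1{\log p}\right).
$$
*The upper bound is achieved by standardized designs with a unique fixed point, for which the parallel scheme converges from every initial value and the sequential scheme fails to converge from Lebesgue almost every initial value.*

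Taking $\Lambda=1$ gives the stability threshold $\sqrt{\pi/(2\log p)}$.

**Remark 1.** In these examples the borderline coordinates have $\alpha_j^*\to1/2$ and $B_{jj}\to\infty$. They violate Assumption 1 of Pati (2026), so they do not conflict with the stability theorem there.

**Remark 2.** The second matrix in (4.1) describes a Gauss–Seidel sweep in which coordinate $j$ passes on a fraction $\Theta_{jj}$ of its correction immediately and the rest after the sweep. The proof of Theorem 1 covers every diagonal $\Theta$ with entries in $[0,1]$, and $DS_\infty(0)$ has this form with entries in $\{0,1\}$. The same sharp threshold therefore holds for such partially delayed sweeps on symmetric linear systems with unit diagonal.

## 5 Universality of the sequential dynamics

We now turn to orbits away from the fixed point. Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$, and put $F_0(z,w)=(F(z),0)$. We say that a $C^1$ map $\Psi$ of $\mathbb R^p$ *simulates $F$ within $\varepsilon$* if there are affine coordinates $(z,w)\in\mathbb R^d\times\mathbb R^{p-d}$ in which
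$$
\sup_{\|z\|\le1,\ \|w\|\le1}\big\{\|\Psi-F_0\|+\|D\Psi-DF_0\|\big\}<\varepsilon .
$$
Thus, on a region of full dimension, $\Psi$ acts like $F$ in $d$ directions and strongly contracts the others.

**Theorem 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$ and let $\varepsilon>0$. For all large $n$ there are deterministic standardized designs $X$, with $p=O(\log^5n)$ and $\|n^{-1}X^TX-I\|\to0$, and deterministic vectors $\beta^*$, such that the following hold with probability tending to one under $Y\sim N_n(X\beta^*,I)$.*

1. *There is a unique fixed point, the parallel scheme converges to it from every initial value, and $\rho(J_{\rm par})<\varepsilon$.*
2. *The map $S^2=S\circ S$ simulates $F$ within $\varepsilon$.*

*For the noiseless response $Y=X\beta^*$, both conclusions can be achieved for all large $n$ with $p$ independent of $n$.*

Two sweeps are needed. If $F$ has two attracting hyperbolic fixed points in the open unit ball, any sufficiently accurate simulation has two fixed points, whereas $S$ has only one.

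**Corollary 1.** *For every integer $k\ge2$ and every $\varepsilon>0$, the problems in Theorem 3 can be chosen so that conclusion 1 holds together with the following. There is a compact set $\mathcal A\subset\mathbb R^p$ with nonempty interior such that $S^2(\mathcal A)\subset\operatorname{int}\mathcal A$ and*
$$
\liminf_{t\to\infty}\ t^{-1}\log\|DS^{2t}(x)\|\ge\log(k-\tfrac12)\qquad\text{for every }x\in\mathcal A .
$$
*Moreover, the circle map $\vartheta\mapsto k\vartheta$ is a topological factor of $S^2|_{\mathcal A}$, which therefore has topological entropy at least $\log k$.*

**Remark 3.** Every limit point of a parallel orbit has period one or two, whatever the data, by an argument of Marcus and Westervelt (1989). Let $g$ be the strictly convex function with $\nabla g=\eta^{-1}$, and consider the symmetric function
$$
\mathcal E(m,m')=g(m)+g(m')+m^TAm'-f^T(m+m').
$$
Along a parallel orbit, $m^{(t+1)}=\eta(x^{(t+1)})$ is the unique minimizer of $\mathcal E(m^{(t)},\cdot)$. Hence $\mathcal E(m^{(t)},m^{(t+1)})$ strictly decreases unless $x^{(t+1)}=x^{(t-1)}$. Of the two schemes, only the sequential one can have the recurrent behavior in Corollary 1.

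## 6 Discussion

Freezing the inclusion probabilities leaves the fixed points unchanged, but it can destroy convergence on problems that the parallel scheme solves rapidly. The simplest remedy is to refresh $\alpha_j$ immediately after $\mu_j$. This restores monotonicity of the ELBO and replaces $\Theta$ by $I$ in (4.1), which gives local stability whenever $I+\tilde A$ is positive definite.

Reordering also helps. By Theorem 3 of Oswald and Zhou (2017), which they credit to Kashin, some ordering has $\|\tilde L\|\le C\|\tilde A\|$ for an absolute constant $C$. For that ordering, Theorem 1 gives a dimension-free threshold.

Our negative results concern constructed designs, and the limits are approached slowly because $R^2\sim\log n$. We do not claim that the behavior is typical, or that the chaotic region contains a particular initialization such as $\mu=0$. We also do not know whether five covariates is the minimum for a local reversal.

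## Appendix A. Proof of Theorem 1

Let $\lambda$ be an eigenvalue of the second matrix in (4.1) with $|\lambda|=\Lambda$, and let $v\in\mathbb C^p$ be a unit eigenvector. Since $I+\tilde A$ is invertible, $\lambda\ne1$. Put $\zeta=1-1/\lambda$ and $g=\zeta\Theta v$. The eigenvalue equation becomes
$$
v+\tilde Lg=-\tilde Av/\lambda . \tag{A.1}
$$
Taking norms gives
$$
1-r\le\|\tilde L\|\,\|g\|, \tag{A.2}
$$
so $g\neq0$.

For $|w|\le1$ with $w\ne1$, we have $\operatorname{Re}(1-w)^{-1}\ge(1+|w|)^{-1}$. Applying this to $w=1/\lambda$ and using $\Theta\succeq\Theta^2$,
$$
\operatorname{Re}(g^Hv)=\operatorname{Re}(1/\zeta)\,|\zeta|^2\,v^H\Theta v\ge\frac{\Lambda}{\Lambda+1}\|g\|^2 .
$$
The skew-symmetric part of $\tilde L$ does not contribute to the real part of its quadratic form, so
$$
\operatorname{Re}(g^H\tilde Lg)=\tfrac12g^H\tilde Ag\ge-\frac r2\|g\|^2\ge-\frac{r\Lambda}{\Lambda+1}\|g\|^2 .
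$$
Multiplying (A.1) by $g^H$ and taking real parts now yields
$$
(1-r)\frac{\Lambda}{\Lambda+1}\|g\|\le\frac r\Lambda .
$$
Together with (A.2), this proves the first inequality. The second is the bound $\|\tilde L\|\le K_p\|\tilde A\|$. Finally, $\Lambda^2/(\Lambda+1)\ge1/2$, so $\Lambda\ge1$ forces $1-r\le r\sqrt{2K_p}$. ∎

## Appendix B. Proof of Theorem 2

Theorem 1 gives $r_p(\Lambda)\ge t/(1+t)$ with $t=\Lambda\{(\Lambda+1)K_p\}^{-1/2}$. By (4.2), this is the required lower bound.

For the upper bound we may take $p=2m$. An additional orthogonal covariate is decoupled from the others and becomes constant after one step, so it affects none of the assertions.

**The template.** Use the order $\xi_1,u_1,\dots,\xi_m,u_m$, so that $Z_<$ is the strictly lower triangular part of $Z$. With $\ell,e,E,Q,T,H$ as in Lemma 1, let $h=0$ and
$$
Z=r\{(1-\delta)\pi^{-1}QHQ-(1+3\delta)E\},\qquad r^2=\frac{\pi\Lambda^2}{(\Lambda+1)\ell},
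$$
where $0<\delta\le1/3$. The two terms act on orthogonal subspaces, so $\|Z\|=r(1+3\delta)$. All constants below are uniform in $m$ and $\delta$.

The matrix $Z-r(1-\delta)H/\pi$ has rank at most three and norm $O(r)$. Its Frobenius norm is therefore $O(r)$, and so is the norm of its lower triangular part. By Lemma 1,
$$
Z_<=r(1-\delta)\pi^{-1}(\ell E+QTQ)+O(r).
$$
At $\lambda=-\Lambda$, the matrix on the right of (3.2), divided by $\Lambda^2$, is
$$
I-(1-\delta)(1+3\delta)E+(1-\delta)^2\,\frac{QH^TQTQ}{\pi\ell}+O(1/\ell). \tag{B.1}
$$

Without the error term, (B.1) preserves both the span of $e$ and $e^\perp$. On the former it equals $-2\delta+3\delta^2\le-\delta$. On the latter it is the identity plus a matrix of norm at most $1-\delta$. It thus has negative determinant and least singular value at least $\delta$.

Choose $\delta=C/\ell$, where $C$ exceeds the constant in the error term. This is admissible for large $m$, and (B.1) then has negative determinant. The polynomial (3.2) is monic of even degree, so it has a real root below $-\Lambda$. Moreover, $\|Z\|=r+O(\ell^{-3/2})$ and $\ell=\log p+O(1)$.

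By (3.2), $\det DS_\infty(0)=\pm\det Z\det Z_>$. Adding a suitable, arbitrarily small multiple of $I$ to $Z$ makes both factors nonzero and preserves the conclusions above.

**The regression problem.** Apply case (a) of Proposition 1 with $n$ large. The parallel scheme converges globally to the unique fixed point $x^*$, and $\rho(J_{\rm par})=r+O(\ell^{-3/2})$. Also, $J_{\rm seq}$ is invertible and $\rho(J_{\rm seq})>\Lambda$.

**Almost every initial value.** We argue as in Lee et al. (2016). At $x^*$ the map $S$ is a local diffeomorphism with an eigenvalue outside the unit circle. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits remain in a small neighborhood of $x^*$ lie on a $C^1$ submanifold $\mathcal W$ of positive codimension.

A convergent orbit must converge to $x^*$, so it starts in $\bigcup_{t\ge0}S^{-t}(\mathcal W)$. The analytic function $\det DS$ is not identically zero, so $S$ is a local diffeomorphism outside a null set. Preimages of null sets under $S$ are therefore null, and so is this union. ∎

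## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $\varphi$ be either sigmoid in Proposition 1. It is smooth and bounded, with bounded first and second derivatives. As $|t|\to\infty$, both $\varphi(t)-\operatorname{sign}(t)$ and $\varphi'(t)$ decay at least exponentially.

### Step 1. A network driven by increments

For a $C^1$ nonpolynomial activation, networks with one hidden layer are dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Choose $U_1,V_1\in\mathbb R^{k\times d}$ and $b\in\mathbb R^k$ so that
$$
F_1(z)=V_1^T\varphi(b+U_1z)
$$
is within $\varepsilon/2$ of $F$ in $C^1$ on the unit ball. For a large number $G$, define
$$
U=\begin{pmatrix}U_1&G\mathbf 1\\0&G\end{pmatrix},\quad
V=\begin{pmatrix}V_1&0\\0&1\end{pmatrix},\quad
h^\circ=\begin{pmatrix}b+U_1V_1^T\mathbf 1+2G\mathbf 1\\0\end{pmatrix},\quad u^\circ=V^T\mathbf 1 .
$$
Let $S_0$ be the map of $\mathbb R^{d+1}\times\mathbb R^{k+1}$ given by
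$$
u^+=V^T\varphi(\xi),\qquad \xi^+=h^\circ+U(u-u^+).
$$
The last unit is a clock that saturates the other units at every second step. Introduce affine coordinates $(z,w_0,w_1)$ by
$$
u=(z,\,-1+w_0/G^2),\qquad \xi=h^\circ+U(u^\circ-u)+w_1 .
$$

The following estimates hold in $C^1$ on bounded sets of these coordinates, for some $c>0$. Every entry of $\xi$ is at least $2G-O(1)$, so $u^+=u^\circ+O(e^{-cG})$. It follows that
$$
\xi^+=\big(b+U_1z+(w_0/G)\mathbf 1,\ -2G+w_0/G\big)+O(Ge^{-cG}),
$$
and the second step gives
$$
u^{++}=\big(F_1(z)+O(1/G),\ -1+O(e^{-cG})\big).
$$
After two steps the remaining coordinates are
$$
w_0^{++}=O(G^2e^{-cG}),\qquad w_1^{++}=U(u^+-u^\circ)=O(Ge^{-cG}).
$$
Fix $G$ so large that $S_0^2$ simulates $F$ within $\varepsilon$.

### Step 2. Reproducing the network with small symmetric couplings

In (3.1), $Z^T$ supplies the output weights and $Z_<$ supplies the weights on the increments. We use the Hilbert matrix to prescribe these separately.

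With the notation of Lemma 1, let $t=\ell^{-1/4}$ and
$$
Z=-t\,E\otimes V+t^3\,H\otimes U,\qquad h=\mathbf 1_m\otimes h^\circ .
$$
Order the blocks as row block 1, column block 1, row block 2, and so on. Then $Z_<$ is the strictly lower block triangular part of $Z$. All constants in this step are independent of $m$.

Clearly $\|Z\|=O(t)$. The lower triangular part of $E$ has norm at most one, so Lemma 1 gives
$$
-t^{-1}Z^T=E\otimes V^T+O(t^2),\qquad tZ=O(t^2),\qquad tZ_<=(E+T_0)\otimes U+O(t^2),
$$
where $T_0=QTQ/\ell$ and $\|T_0\|\le1$.

Give block vectors the norm $(m^{-1}\sum_i\|v_i\|^2)^{1/2}$. This leaves operator norms unchanged and makes $\varphi(\xi)$ uniformly bounded. Substitute $u=tv$. Up to an error $O(t^2)$ in $C^1$ on bounded sets, $S_\infty$ becomes
$$
v^+=(E\otimes V^T)\varphi(\xi),\qquad \xi^+=h+\{(E+T_0)\otimes U\}(v-v^+). \tag{C.1}
$$

Next write $v_i=\bar v+tv_i'$ and $\xi_i=\bar\xi+t\xi_i'$, where $\sum_iv_i'=0$ and $\sum_i\xi_i'=0$. In the coordinates $y=(\bar v,\bar\xi)$ and $y'=(v',\xi')$, the error becomes $O(t)$ and (C.1) reads
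$$
\bar v^+=\frac1m\sum_iV^T\varphi(\bar\xi+t\xi_i'),\qquad \bar\xi^+=h^\circ+U(\bar v-\bar v^+),\qquad (y')^+=\mathcal Ny'.
$$
Here $\mathcal N(v',\xi')=(0,(T_0\otimes U)v')$, so $\|\mathcal N\|\le\|U\|$ and $\mathcal N^2=0$.

Since $\varphi'$ and $\varphi''$ are bounded, the Cauchy–Schwarz inequality gives $\bar v^+=V^T\varphi(\bar\xi)+O(t)$ in $C^1$ on bounded sets. The smooth map $S_0$ does not depend on $m$, so in the same sense
$$
S_\infty(y,y')=(S_0(y),\mathcal Ny')+O(t),\qquad S_\infty^2(y,y')=(S_0^2(y),0)+O(t).
$$
Use the coordinates of Step 1 for $y$, and append orthonormal coordinates for $y'$ to $w$. For $m$ large, $S_\infty^2$ simulates $F$ within $\varepsilon$ and $\|Z\|<\min(\varepsilon,1)$. Fix such an $m$.

### Step 3. Passing to the regression problem

Apply Proposition 1, in case (b) for the Gaussian response and in case (a) for the noiseless one. Part (ii) gives conclusion 1.

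Simulation within $\varepsilon$ is an open condition for $C^1$ convergence on compact sets. By part (i), with probability tending to one, the restriction of $S^2$ to the range of $\iota$ simulates $F$ within $\varepsilon$. Write $\Psi(z,w)$ for this restriction in the simulating coordinates.

Complete these coordinates by coordinates $w'$ along complementary directions, whose basis vectors are multiplied by a factor $\delta>0$. The range of $\iota$ contains the whole range of $S^2$. Hence, as $\delta\to0$, the map $S^2$ converges in $C^1$ on bounded sets to $(z,w,w')\mapsto(\Psi(z,w),0)$. A small $\delta$ gives conclusion 2. ∎

### Proof of Corollary 1

Identify $\mathbb R^2$ with $\mathbb C$, and choose a $C^1$ map with $F(z)=\frac12(z/|z|)^k$ for $|z|\ge1/8$. Apply Theorem 3 with a small accuracy $\varepsilon'\le\varepsilon$, and let $\Psi$ denote $S^2$ in the simulating coordinates. The set
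$$
\mathcal A=\{1/4\le|z|\le3/4,\ \|w\|\le1\}
$$
is mapped into its interior. With $\vartheta=\arg z$, every tangent vector $v$ at a point of $\mathcal A$ satisfies
$$
|d\vartheta(D\Psi v)-k\,d\vartheta(v)|\le C_k\varepsilon'\|v\|,\qquad \|D\Psi v\|\le\tfrac k2|d\vartheta(v)|+\varepsilon'\|v\| .
$$
The cone $\|v\|\le|d\vartheta(v)|$ contains the angular direction. For small $\varepsilon'$, these inequalities show that the cone is invariant and that $|d\vartheta(v)|$ grows on it by a factor of at least $k-1/2$ per step. Since $|d\vartheta(v)|\le4\|v\|$, the exponent bound follows.

Finally, $\vartheta\circ\Psi=k\vartheta+g$ modulo $2\pi$ for a small continuous real function $g$. The continuous circle-valued function
$$
\bar\vartheta=\vartheta+\sum_{j\ge0}k^{-j-1}g\circ\Psi^j
$$
satisfies $\bar\vartheta\circ\Psi=k\bar\vartheta$. It is homotopic to $\vartheta$ and hence onto. ∎

## Appendix D. Auxiliary results

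The first lemma records properties of the classical extremal example for triangular truncation.

**Lemma 1.** *Let $\ell=1+\log m$, $e=m^{-1/2}\mathbf 1_m$, $E=ee^T$ and $Q=I-E$. Let $T_{ij}=1/(i-j)$ for $i>j$ and $T_{ij}=0$ otherwise, and put $H=T-T^T$. Then $\|H\|\le\pi$, $\|T\|\le\ell$ and $T=\ell E+QTQ+O(1)$.*

*Proof.* The first bound is Hilbert's inequality. The second holds because all row and column sums of $T$ are at most $\ell$. The $i$th row sum lies in $[\log i,\ell]$, so
$$
\|Te-\ell e\|^2\le\frac1m\sum_{i=1}^m\{1+\log(m/i)\}^2\le\int_0^1(1-\log t)^2\,dt=5 .
$$
Reversing the indices gives the same bound for $T^T$. Hence $TE=\ell E+O(1)$ and $ETQ=O(1)$. The identity $T=TE+ETQ+QTQ$ completes the proof. ∎

**Proposition 1.** *Fix a template with $\|Z\|<1$, and consider either of the following cases, where $\Phi$ is the standard normal distribution function:*

- *(a) $N=1$, $\varphi=\tanh$ and $Y=X\beta^*$;*
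- *(b) $N=\lceil R^{10}\rceil$, $\varphi(t)=2\Phi(t\sqrt{\pi/2})-1$ and $Y\sim N_n(X\beta^*,I)$.*

*For large $n$ there are deterministic standardized designs, with $p=p_1+Np_0$ and $\|n^{-1}X^TX-I\|\to0$, and deterministic vectors $\beta^*$, with the properties below. In case (b), limits are in probability and the assertions hold with probability tending to one.*

- *(i) There is an affine injection $\iota:\mathbb R^{p_1+p_0}\to\mathbb R^p$ whose range contains the ranges of $S$ and $P$. The maps $\iota^{-1}S\iota$ and $\iota^{-1}P\iota$ converge to $S_\infty$ and $P_\infty$ in $C^1$ on compact sets.*
- *(ii) The map $P$ has a unique fixed point $x^*$, which attracts every orbit, and $\rho(J_{\rm par})\le\|Z\|+o(1)$.*
- *(iii) If $h=0$, then $\iota^{-1}x^*\to0$, $\rho(J_{\rm par})\to\|Z\|$ and $\rho(J_{\rm seq})\to\rho\{DS_\infty(0)\}$.*

*Proof.* **Construction.** Let $s=2/R$ in case (a) and $s=\sqrt{\pi/2}$ in case (b). Put
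$$
a=n+\tau,\qquad M=\sqrt n,\qquad q=NR/2,\qquad \gamma=\sqrt{s/q},\qquad \kappa=\sqrt{sq}.
$$
Then $\gamma q=\kappa$ and $\gamma\kappa=s$. For large $n$, $\kappa$ is at least one and at most a power of $\log n$.

Following the order of the template, introduce one covariate $j$ for each column of $Z$, and $N$ consecutive covariates $(i,1),\dots,(i,N)$ for each row $i$. Set $A_{(i,l),j}=A_{j,(i,l)}=\gamma Z_{ij}$, and let all other entries vanish. Then
$$
\|A\|=\gamma\sqrt N\,\|Z\|=\sqrt{2s/R}\,\|Z\|\to0 .
$$
For large $n$ we can therefore choose $X$ with $X^TX=nI+aA$. Define $\beta^*=a^{1/2}(X^TX)^{-1}\bar f$, where
$$
\bar f_j=M+\kappa(Z^T\mathbf 1)_j,\qquad \bar f_{il}=R+sh_i+\gamma\,\eta(M)(Z\mathbf 1)_i .
$$
Then $f=\bar f+\omega$. In case (a), $\omega=0$. In case (b), $\omega\sim N\{0,(n/a)I+A\}$, so the $\omega_{il}$ are independent $N(0,n/a)$ variables. In both cases the vector $\omega'=(\omega_j/\kappa)_j$ tends to zero.

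**Exact reduction.** Define $x=\iota(u,\xi)$ by
$$
x_j=M+\kappa u_j,\qquad x_{il}=R+\omega_{il}+s\xi_i .
$$
The covariates $(i,1),\dots,(i,N)$ have identical rows in both $A$ and $L$. Under either update, $x_{il}^+-f_{il}$ therefore does not depend on $l$, so both updates take values in the range of $\iota$. Put
$$
\begin{aligned}
\hat\varphi_i(t)&=\frac1q\sum_l\eta(R+\omega_{il}+st)-1, & b_i(t)&=\frac sq\sum_l\alpha(R+\omega_{il}+st),\\
\chi(t)&=\{\eta(M+\kappa t)-\eta(M)\}/\kappa, & \theta(t)&=\alpha(M+\kappa t).
\end{aligned}
$$
Substitution in (2.2) shows that $\iota^{-1}S\iota$ is given by
$$
\begin{aligned}
u^+&=\omega'-Z^T\hat\varphi(\xi)-Z_>^T\operatorname{diag}\{b(\xi)\}(\xi^+-\xi),\\
\xi^+&=h-Z\chi(u)-Z_<\operatorname{diag}\{\theta(u)\}(u^+-u).
\end{aligned}\tag{D.1}
$$
The map $\iota^{-1}P\iota$ is obtained by dropping the last term of each line. We claim that
$$
\hat\varphi_i\to\varphi,\quad b_i\to0,\quad \chi\to\mathrm{id},\quad\theta\to1\qquad\text{in }C^1\text{ on compact sets}, \tag{D.2}
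$$
and that
$$
\sup_{t\in\mathbb R}|\hat\varphi_i'(t)|\le1+o(1),\qquad \sup_{|t|\le M/(2\kappa)}|\chi'(t)|\le1+o(1),\qquad \sup_{t\in\mathbb R}|\chi(t)-t|\le2R. \tag{D.3}
$$

**Strong coordinates.** We have
$$
\alpha'=t\alpha(1-\alpha),\qquad \eta'=\alpha+t^2\alpha(1-\alpha),\qquad 1-\alpha(t)\le\min\{1,e^{(R^2-t^2)/2}\}.
$$
Thus $1-\alpha$, $\alpha'$ and $\eta'-1$ are exponentially small in $n$, uniformly for $t\ge M/2$. Also, $|\eta(t)-t|\le R$ for all $t$ once $R\ge1$. This proves the claims about $\chi$ and $\theta$.

**Borderline coordinates, case (a).** Let $\sigma$ be the logistic function. Then
$$
\hat\varphi_i(t)=(2+4t/R^2)\,\sigma(2t+2t^2/R^2)-1,\qquad b_i(t)=4R^{-2}\sigma(2t+2t^2/R^2),
$$
which gives (D.2). With $y=(t^2-R^2)/2$,
$$
0<\eta'(t)=\sigma(y)+(R^2+2y)\sigma'(y)\le R^2/4+2 .
$$
Hence $0<\hat\varphi_i'\le1+8/R^2$.

**Borderline coordinates, case (b).** The derivatives of $\alpha$, $\alpha'$, $\eta-\mathrm{id}$ and $\eta'$ are bounded by a constant times $(1+|t|)^3\{1-\alpha(t)\}$. Each of these four functions therefore has total variation $O(R^4)$.

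The empirical distribution function of $(\omega_{il})_l$ is uniformly within $O_P(N^{-1/2})$ of its expectation, and the sample mean is $O_P(N^{-1/2})$. Integration by parts shows that replacing the averages over $l$ by expectations changes $\hat\varphi_i$, $b_i$ and their derivatives by $O_P(R^4N^{-1/2})=o_P(1)$, uniformly on $\mathbb R$.

After this replacement, $b_i$ is $2s/R$ times a Gaussian convolution of a function bounded by one. Hence $b_i\to0$ in $C^1$.

For $\hat\varphi_i$, the bound $|\alpha(t)-1_{\{|t|>R\}}|\le e^{-R||t|-R|/2}$ gives
$$
\int\big|\eta(t)-t\,1_{\{|t|>R\}}\big|\,dt=O(1).
$$
In the Gaussian convolution we may therefore replace $\eta(t)/R$ by $t1_{\{|t|>R\}}/R$, with a uniform error $O(1/R)$ in both value and derivative. The latter function has distributional derivative $\delta_R+\delta_{-R}+R^{-1}1_{\{|t|>R\}}$. It follows that $\hat\varphi_i(0)\to0$ and
$$
\hat\varphi_i'(t)=2s\{\Phi'(st)+\Phi'(st+2R)\}+o_P(1)\qquad\text{uniformly in }t\in\mathbb R .
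$$
Since $2s\Phi'(0)=1$ and $R\to\infty$, this completes the proof of (D.2) and (D.3).

**Conclusion.** In the order of the template, (D.1) is a unit triangular linear system for $(u^+,\xi^+)$. Its solution is a fixed polynomial in its coefficients, so (D.2) proves (i).

Write $\hat P=\iota^{-1}P\iota$, and fix any $r\in(\|Z\|,1)$. By (D.3), for large $n$,
$$
\|\hat P(y)\|\le r\|y\|+CR\qquad\text{for all }y,
$$
where $C$ depends only on the template. The closed ball of radius $2CR/(1-r)$ is thus invariant, and every orbit enters it. This radius is eventually smaller than $M/(2\kappa)$, so (D.3) shows that $\hat P$ is $r$-Lipschitz on the ball. The contraction principle gives a unique, globally attracting fixed point.

Both updates take values in the range of $\iota$, so their Jacobians have the same nonzero eigenvalues as the reduced Jacobians. This proves (ii).

If $h=0$, then $\|\iota^{-1}x^*\|\le\|\hat P(0)\|/(1-r)\to0$. By (i), the reduced Jacobians converge to $DP_\infty(0)$ and $DS_\infty(0)$, which proves (iii). ∎
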